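# Single-Valued *m*-Accretive Mappings with Closed Domains in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We ask whether a single-valued $m$-accretive mapping with closed domain must be everywhere defined. The answer is affirmative in every reflexive Banach space and in every smooth Banach space. It is negative in $\ell^1$ and $L^1[0,1]$ with their usual norms, and in a strictly convex renorming of $c_0$, where the domain can be a proper closed linear subspace. Consequently, a separable Banach lattice is reflexive if and only if the answer is affirmative for all its equivalent norms.

## 1. Introduction

Throughout, $E$ is a real Banach space. For $x,y\in E$, put

$$
\Sigma(x)=\{j\in E^*:\|j\|\le 1,\ \langle x,j\rangle=\|x\|\},\qquad [x,y]=\max_{j\in\Sigma(x)}\langle y,j\rangle. \tag{1.1}
$$

An operator $A\subset E\times E$ with domain $D(A)$ is *accretive* if $[x-x',w-w']\ge0$ whenever $w\in Ax$ and $w'\in Ax'$. It is *$m$-accretive* if, in addition, $I+tA$ is onto for every $t>0$. Its resolvents $J_t=(I+tA)^{-1}$ are then nonexpansive mappings of $E$ onto $D(A)$.

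Following Zegeye and Shahzad [1], Qing, Cho, and Qin [2] approximated common solutions of equations $A_ix=0$. Their first result can be stated as follows.

**Theorem QCQ.** *Suppose that $E$ is reflexive and strictly convex, with a weakly continuous duality map. Let $K\subset E$ be closed and convex, and let $A_1,\dots,A_r:K\to E$ be $m$-accretive mappings with a common zero. Let $f:K\to K$ be a contraction and $S_r$ a convex combination, with positive weights, of $I$ and the mappings $(I+A_i)^{-1}$. If $x_n=\alpha_nf(x_n)+(1-\alpha_n)S_rx_n$, where $0<\alpha_n\le1$, and $x_n-S_rx_n\to0$, then $\{x_n\}$ converges strongly to a common zero.*

Read literally, this hypothesis asks for an $m$-accretive mapping that is single valued and has a closed domain $K$. This suggests the following question.

**Question.** *Can a single-valued $m$-accretive mapping have a closed domain other than $E$?*

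Some cases are easy. In finite dimensions the answer is no, by invariance of domain applied to the injection $J_1$. It is also no if $A$ is bounded on bounded sets, since then $y-J_ty=tAJ_ty\to0$ as $t\to0$. By the closed graph theorem, this covers linear mappings. In Hilbert space the values of $A$ are stable under addition of normal vectors to $\overline{D(A)}$ (see [3]), which again excludes an example. Two classical theorems are also relevant.

**Theorem K** (Kato [4]). *In a reflexive space, a single-valued linear $m$-accretive operator is densely defined.*

**Theorem R** (Reich [5]). *If $E$ is uniformly convex and uniformly smooth and $A$ is $m$-accretive, then $J_t$ converges pointwise, as $t\to0$, to the sunny nonexpansive retraction onto $\overline{D(A)}$.*

Whenever such a retraction is available in a smooth space, the Hilbert space argument carries over. The work closest to our question is that of García-Falset, Muñiz-Pérez, and Reich [6], who give sufficient conditions for $\overline{D(A)}$ to be convex and for $D(A)=E$. We have not consulted its full text, and it may overlap with our positive result. In nonreflexive spaces, linear $m$-accretive operators with nondense domains are well known [7], but their domains are never closed. Deville [8] constructed $m$-accretive operators with a different pathology, concerning strong solutions, in renormings of spaces without the Radon–Nikodým property.

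In this paper we show that either reflexivity or smoothness, with no other assumption, excludes an example (Theorem 3.1). The domain need not be convex. In particular, the single-valued reading of [1, 2] forces $K=E$.

Our main result is that examples do exist in $\ell^1$ and $L^1[0,1]$ with their usual norms (Theorem 3.2). We split a space into continuum many dense sets, each the domain of an $m$-accretive mapping, and record in an additional component which set contains a given point. Strict convexity, the remaining geometric hypothesis of [1, 2], does not exclude examples (Theorem 3.3). For separable Banach lattices, we obtain a characterization of reflexivity (Corollary 3.4).

## 2. Preliminaries

The space $E$ is *smooth* if $\Sigma(x)$ is a singleton for each $x\ne0$. In every Banach space,

$$
[x,y]=\lim_{t\downarrow0}\frac{\|x+ty\|-\|x\|}{t}=\inf_{t>0}\frac{\|x+ty\|-\|x\|}{t}. \tag{2.1}
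$$

Thus the bracket is jointly upper semicontinuous. It is sublinear in $y$, and it satisfies $|[x,y]|\le\|y\|$ and $[x,y+x]=[x,y]+\|x\|$. If $A$ is $m$-accretive, then

$$
[x-x',w-w']\ge0\ \text{ for all }(x',w')\in A\quad\Longrightarrow\quad w\in Ax, \tag{2.2}
$$

as one sees by choosing $x'+w'=x+w$. We write $Y\oplus_1Z$ for $Y\times Z$ with the sum norm, and $Q=[-1,1]^{\mathbb N}$ for the Hilbert cube.

We use four known results.

**Lemma 2.1** (see [9, Corollary 2.21]). *Let $C$ be a nonempty proper closed subset of a reflexive space. For a dense set of points $x\in\partial C$, there is a nonzero functional $j_0\in E^*$ such that $\langle x'-x,j_0\rangle\le o(\|x'-x\|)$ as $x'\to x$ in $C$.*

**Lemma 2.2** (see [10]). *A continuous accretive mapping defined on a whole Banach space is $m$-accretive.*

**Lemma 2.3** (see [11]). *Every separable infinite-dimensional Banach space $Z$ admits a continuous bijection $h:Z\to Q$.*

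Indeed, $Z$ is homeomorphic to $\ell^2$ by Kadec's theorem, and $\ell^2$ is homeomorphic to its closed unit ball by Klee's theorem. The map $(s_n)\mapsto(s_n/n)$ takes this ball bijectively onto an infinite-dimensional compact convex subset of $\ell^2$, which is homeomorphic to $Q$ by Keller's theorem.

**Lemma 2.4** (see [12, Sections 2.3 and 2.4] and [13]). *A separable nonreflexive Banach lattice has a complemented subspace isomorphic to $\ell^1$ or $c_0$.*

Indeed, a nonreflexive Banach lattice contains a lattice copy of one of these spaces. Lattice copies of $\ell^1$ are complemented, and so are copies of $c_0$ in separable spaces.

We now prepare the construction. For the rest of this section, $Y$ is one of the following spaces.

* **Case L.** $Y$ is the $\ell^1$-sum of spaces $L^1(\Omega_n,\mu_n)$, $n\ge1$, where each $\mu_n$ is a probability measure.
* **Case C.** $Y=c_0$. Here each coordinate is regarded as a function on a one-point probability space $(\Omega_n,\mu_n)$.

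Partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$, and put

$$
\psi(s)=\max\{-1,\min\{s,1\}\},\qquad g(s)=\max\{0,\min\{s,1/2\}\}.
$$

For $x=(x_n)\in Y$, define

$$
u_i(x)=\inf\Big\{s\in\mathbb R:\sum_{n\in N_i}\mu_n\big(\psi(2^nx_n)>s\big)<\infty\Big\},\qquad l_i(x)=-u_i(-x). \tag{2.3}
$$

In $\ell^1$ and $c_0$, these are the upper and lower limits of $\psi(2^nx_n)$ along $N_i$. In all cases $-1\le l_i\le u_i\le1$, since for $s<s'$ the sets $\{\psi(2^nx_n)>s\}$ and $\{\psi(2^nx_n)<s'\}$ cover $\Omega_n$. Define the odd mapping $\gamma:Y\to Q$ by

$$
\gamma_i(x)=\tfrac12\big(l_i(x)+u_i(x)\big). \tag{2.4}
$$

A *test* is a quadruple $\tau=(i,\sigma,p,q)$, where $i\in\mathbb N$, $\sigma\in\{-1,1\}$, and $p<q$ are rationals with $p<1$ and $q>-1$. There are countably many tests. We call $\tau$ *active at* $c\in Q$ if

$$
p<\sigma c_i<\frac{p+q}{2}. \tag{2.5}
$$

**Lemma 2.5.** *For each test $\tau=(i,\sigma,p,q)$, there are a set $P_\tau\subset Y$ and a mapping $T_\tau:P_\tau\to Y$, with $\|T_\tau x\|\le1$, such that the following hold.*

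(i) *If $l_i(\sigma x)>p$ and $u_i(\sigma x)>q$, then $x\notin P_\tau$. If $x\notin P_\tau$, then $l_i(\sigma x)\ge p$ and $u_i(\sigma x)\ge q$.*

(ii) *For distinct $x,x'\in Y$, there is $j\in\Sigma(x-x')$ such that $\langle T_\tau x-T_\tau x',j\rangle\ge0$ for every $\tau$ with $x,x'\in P_\tau$.*

(iii) *Let $c\in Q$, and let $(\kappa_\tau)$ be a summable family of positive numbers indexed by the tests active at $c$. For each $y\in Y$, there is a point $x$, belonging to $P_\tau$ for all these tests, such that*

$$
x+\sum_\tau\kappa_\tau T_\tau x=y. \tag{2.6}
$$

(iv) *In Case C, $|(T_\tau x-T_\tau x')_n|\le2^{n+1}\|x-x'\|$ for $x,x'\in P_\tau$.*

*Proof.* In proving (iii), we use the element $e\in Y$ given by $e_n=2^{-n}c_i$ for $n\in N_i$. We omit the index $\tau$ when the test is fixed.

**Case L.** For $n\in N_i$, put

$$
\phi_n(x)=g\big(p-\sigma\psi(2^nx_n)\big),\qquad \chi_n(x)=g\big(\sigma\psi(2^nx_n)-q\big),
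$$

and put $\phi_n=\chi_n=0$ for other $n$. We regard these as elements of $Y$ supported in $\Omega_n$. They are nonnegative, have disjoint supports, and have norms at most $1/2$. Pointwise, both $-\sigma\phi_n$ and $\sigma\chi_n$ are nondecreasing Lipschitz functions of $x_n$. Set

$$
\pi_n(x)=\prod_{k<n}\big(1-\|\phi_k(x)\|\big),\qquad G_m(x)=\sum_{n\le m}\|\chi_n(x)\|,\qquad \beta_m(x)=\frac{\pi_{m+1}(x)}{1+G_m(x)}.
$$

These sequences are monotone. Denote their limits by $\pi(x)$, $G(x)\in[0,\infty]$, and $\beta(x)$. Define

$$
P=\{x:\pi(x)=0\ \text{ or }\ G(x)<\infty\},
$$

and

$$
\begin{aligned}
T^mx&=\sigma\sum_{n\le m}\big(\beta_m(x)\chi_n(x)-\pi_n(x)\phi_n(x)\big), &&x\in Y,\\
Tx&=\sigma\sum_{n\ge1}\big(\beta(x)\chi_n(x)-\pi_n(x)\phi_n(x)\big), &&x\in P.
\end{aligned} \tag{2.7}
$$

Each $T^m$ is continuous. Since $\sum_{n\le m}\pi_n\|\phi_n\|=1-\pi_{m+1}$, we have

$$
\|T^mx\|=\beta_m(x)G_m(x)+1-\pi_{m+1}(x)=1-\beta_m(x). \tag{2.8}
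$$

For $x\in P$, the same calculation gives $\|Tx\|=1-\beta(x)$; note that $\beta(x)=0$ if $\pi(x)=0$. Thus $T^mx\to Tx$ pointwise and $\|T^mx\|\to\|Tx\|$. By Scheffé's lemma,

$$
\|T^mx-Tx\|\to0,\qquad x\in P. \tag{2.9}
$$

To prove (i), observe that $x\notin P$ exactly when $\sum\|\phi_n(x)\|<\infty$ and $\sum\|\chi_n(x)\|=\infty$. Write $\eta_n=\sigma\psi(2^nx_n)$. For $n\in N_i$ and $\delta>0$,

$$
\begin{aligned}
g(\delta)\,\mu_n(\eta_n<p-\delta)&\le\|\phi_n(x)\|\le\mu_n(\eta_n<p),\\
g(\delta)\,\mu_n(\eta_n>q+\delta)&\le\|\chi_n(x)\|\le\mu_n(\eta_n>q).
\end{aligned}
$$

Both assertions of (i) now follow from (2.3).

To prove (ii), take $j=\operatorname{sgn}(x-x')$. Fix $m$, and define

$$
R_{m+1}=\frac{\sigma\sum_{n\le m}\chi_n}{1+G_m},\qquad R_n=-\sigma\phi_n+(1-\|\phi_n\|)R_{n+1}\quad(n=m,\dots,1).
$$

These mappings take values in the unit ball, and $R_1=T^m$. In the next two displays, unprimed quantities are evaluated at $x$ and primed ones at $x'$. Pointwise monotonicity gives

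$$
\langle R_{m+1}-R_{m+1}',j\rangle\ge\frac{|G_m-G_m'|}{1+G_m}-\frac{G_m'\,|G_m-G_m'|}{(1+G_m)(1+G_m')}\ge0
$$

and

$$
\langle R_n-R_n',j\rangle\ge\|\phi_n-\phi_n'\|+(1-\|\phi_n\|)\langle R_{n+1}-R_{n+1}',j\rangle-\big|\|\phi_n\|-\|\phi_n'\|\big|.
$$

By downward induction,

$$
\langle T^mx-T^mx',j\rangle\ge0,\qquad x,x'\in Y. \tag{2.10}
$$

Together with (2.9), this proves (ii).

We turn to (iii). The functional in (2.10) does not depend on the test, so $\sum_\tau\kappa_\tau T_\tau^m$ is accretive. It is also continuous. Lemma 2.2 provides $x^m\in Y$ with

$$
x^m+\sum_\tau\kappa_\tau T_\tau^mx^m=y. \tag{2.11}
$$

Treat the numbers $\beta_{\tau,m}(x^m),\pi_{\tau,n}(x^m)\in[0,1]$ as fixed coefficients. On $\Omega_n$, for $n\le m$, equation (2.11) then reads

$$
x_n^m+b_{m,n}(x_n^m)=y_n,
$$

where $b_{m,n}:\mathbb R\to\mathbb R$ is a sum of continuous nondecreasing functions, one for each active test. Each of them vanishes at $e_n$, because $p<\sigma c_i<q$. Hence no cancellation occurs, and

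$$
|x^m-e|+\sum_\tau\kappa_\tau|T_\tau^mx^m|=|y-e|\quad\text{almost everywhere}. \tag{2.12}
$$

Pass to a subsequence along which all the countably many coefficients converge. For each $n$, the functions $b_{m,n}$ then converge uniformly on $\mathbb R$. By monotonicity,

$$
|x_n^m-x_n^{m'}|\le\sup_s|b_{m,n}(s)-b_{m',n}(s)|,\qquad m,m'\ge n.
$$

So $x^m$ converges almost everywhere to some $x$. By (2.12), $x\in Y$ and the convergence holds in norm.

Fix an active test, and put $\beta^*=\lim\beta_m(x^m)$. We have $\pi_n(x^m)\to\pi_n(x)$ for each $n$. By (2.12) and dominated convergence,

$$
T^mx^m\to\sigma\sum_n\big(\beta^*\chi_n(x)-\pi_n(x)\phi_n(x)\big)\quad\text{in }Y.
$$

Taking norms and using (2.8), we obtain

$$
1-\beta^*=\beta^*G(x)+1-\pi(x),
$$

where $0\cdot\infty=0$. If $\beta^*=0$, then $\pi(x)=0$. If $\beta^*>0$, then $G(x)<\infty$ and $\beta^*=\pi(x)/(1+G(x))$. In both cases $x\in P$ and $\beta^*=\beta(x)$, so $T^mx^m\to Tx$. Since $\|T_\tau^mx^m\|\le1$ and $(\kappa_\tau)$ is summable, (2.6) follows from (2.11).

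**Case C.** For $k\ge1$, let $d_k(x)$ be the distance from $x$ to the nonempty closed set

$$
F_k=\{v\in c_0:\sigma\psi(2^nv_n)\ge p\ \text{ for all }n\in N_i,\ n\ge k\}.
$$

Define $T:c_0\to\ell^\infty$ by $(Tx)_n=0$ for $n\notin N_i$ and

$$
(Tx)_n=\sigma\sum_{k\ge1}2^{-k}g\Big(\psi\big(2^n(\sigma x_n-d_k(x))\big)-q\Big),\qquad n\in N_i. \tag{2.13}
$$

Put $P=\{x:Tx\in c_0\}$. Clearly $\|Tx\|\le1$, and (iv) holds because $g$, $\psi$, and $d_k$ are nonexpansive.

If $x\notin F_k$, the $k$th summand in (2.13) vanishes for large $n$, since $x_n\to0$ and $q>-1$. If $x\in F_k$, it equals $2^{-k}g(\sigma\psi(2^nx_n)-q)$. Therefore $x\notin P$ exactly when $x\in\bigcup_kF_k$ and $u_i(\sigma x)>q$. This gives (i).

For (ii), choose $n$ with $|x_n-x_n'|=\|x-x'\|$, and let $j$ be the $n$th coordinate functional multiplied by $\operatorname{sgn}(x_n-x_n')$. If $\sigma(x_n-x_n')>0$, then $\sigma x_n-d_k(x)\ge\sigma x_n'-d_k(x')$ for every $k$. Otherwise all these inequalities are reversed. In either case $\langle Tx-Tx',j\rangle\ge0$.

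For (iii), consider the compact convex set

$$
C=\{v\in c_0:|v_n-e_n|\le|y_n-e_n|\ \text{ for all }n\}.
$$

For $v\in C$, obtain $b_{v,n}(s)$ from $\sum_\tau\kappa_\tau(T_\tau x)_n$ by replacing $x_n$ with $s$, and every $d_{\tau,k}(x)$ with $d_{\tau,k}(v)$, in (2.13). Each summand is a continuous nondecreasing function of $s$. It vanishes at $e_n$, because $d_{\tau,k}\ge0$ and $\sigma c_i<q$. Thus $s+b_{v,n}(s)=y_n$ has a unique solution $\Phi(v)_n$, which lies between $e_n$ and $y_n$. Moreover,

$$
|\Phi(v)_n-\Phi(v')_n|\le2^n\Big(\sum_\tau\kappa_\tau\Big)\|v-v'\|.
$$

Coordinatewise and norm convergence agree on $C$, so $\Phi:C\to C$ is continuous. By Schauder's theorem it has a fixed point $x$, which satisfies (2.6) coordinatewise. Again there is no cancellation, so $\kappa_\tau|(T_\tau x)_n|\le|y_n-e_n|\to0$. Hence $x\in P_\tau$ for every active test. $\square$

**Lemma 2.6.** *For $x\in Y$ and $c\in Q$, we have $\gamma(x)=c$ if and only if $x\in P_\tau$ for every test $\tau$ active at $c$.*

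*Proof.* If $\tau$ is active and $x\notin P_\tau$, then Lemma 2.5(i) gives $\sigma\gamma_i(x)\ge(p+q)/2>\sigma c_i$.

Conversely, suppose that $\gamma(x)\ne c$, and choose $i$ and $\sigma$ with $\sigma\gamma_i(x)>\sigma c_i$. Write $l=l_i(\sigma x)$, $u=u_i(\sigma x)$, and $a=\sigma c_i$. Then $l+u>2a$ and $u>a$, so $\min\{l,a\}+u>2a$. Choose rationals $p<\min\{l,a\}$ and $q<u$ with $p+q>2a$. Then $p<a<q$, and $\tau=(i,\sigma,p,q)$ is a test active at $c$. By Lemma 2.5(i), $x\notin P_\tau$. $\square$

## 3. Main Results

**Theorem 3.1.** *Let $E$ be reflexive or smooth, and let $A$ be an $m$-accretive operator with closed domain $D$. Then $Ax$ is unbounded for a dense set of points $x\in\partial D$. In particular, if $A$ is single valued, then $D=E$.*

*Proof.* The last assertion follows from the first, since a nonempty set with empty boundary equals $E$. We may assume that $D\ne E$.

Suppose first that $E$ is reflexive. Take $x\in\partial D$ and $j_0$ as in Lemma 2.1, and fix $w_0\in Ax$. For arbitrary $v\in E$, put

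$$
r_t=\frac{J_t(x+tv)-x}{t}.
$$

Since $x=J_t(x+tw_0)$, we have $\|r_t\|\le\|v-w_0\|$. Along a sequence $t\to0$, the vectors $r_t$ converge weakly to some $r$. Since $x+tr_t\in D$, we have $\langle r,j_0\rangle\le0$.

Let $(x',w')\in A$ and $d=x-x'$. Since $x'=J_t(x'+tw')$, every $j\in\Sigma(d)$ satisfies

$$
\|d\|+t\langle r_t,j\rangle\le\|d+tr_t\|\le\|d+t(v-w')\|. \tag{3.1}
$$

Subtract $\|d\|$, divide by $t$, pass to the limit, and maximize over $j$. This gives

$$
[d,r]\le[d,v-w']\le[d,v-r-w']+[d,r].
$$

By (2.2), $v-r\in Ax$. As $\langle v-r,j_0\rangle\ge\langle v,j_0\rangle$ and $v$ is arbitrary, $Ax$ is unbounded.

Now suppose that $E$ is smooth, and let $V$ be an open set meeting $\partial D$. We apply Baire's theorem to the quantity that defines Crandall's generalized domain [14]. The closed sets

$$
H_M=\{x\in\partial D:\|x-J_tx\|\le Mt\ \text{ for all }t>0\},\qquad M\in\mathbb N,
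$$

cover $\partial D$, because $\|x-J_tx\|\le t\|w\|$ for $w\in Ax$. Hence there are $M$ and a closed ball $B\subset V$, with center $a\in\partial D$ and radius $2\delta>0$, such that $B\cap\partial D\subset H_M$. Choose $y\notin D$ with $\|y-a\|<\delta$, and put $x_t=J_ty$. We consider only $t>0$ with

$$
Mt<\min\{\delta,\operatorname{dist}(y,D)\}. \tag{3.2}
$$

Then $\|x_t-a\|\le\delta+Mt$, so $x_t\in B$.

We claim that $x_t\in\partial D$. Otherwise some point $b=x_t+\theta(y-x_t)$, with $0<\theta<1$, lies in $B\cap\partial D$. Since $x_t=J_{\theta t}b$, we obtain $\theta\|y-x_t\|\le M\theta t$, contrary to (3.2). Thus $x_t\in H_M$.

For $b\in H_M$, apply accretivity to the pairs $(x_t,(y-x_t)/t)$ and $(J_sb,(b-J_sb)/s)$. This gives $[x_t-J_sb,y-x_t]\ge-Mt$. Letting $s\to0$ and using upper semicontinuity, we get

$$
[x_t-b,y-x_t]\ge-Mt,\qquad b\in H_M. \tag{3.3}
$$

If $x_t\ne x_s$ and $\Sigma(x_t-x_s)=\{j\}$, two applications of (3.3) give

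$$
\langle y-x_t,j\rangle\ge-Mt,\qquad\langle y-x_s,-j\rangle\ge-Ms.
$$

Their sum shows that $\|x_t-x_s\|\le M(t+s)$. Therefore $x_t$ converges, as $t\to0$, to a point $x\in B\cap\partial D$.

For $(x',w')\in A$, we have $[x_t-x',y-x_t-tw']\ge0$, and hence $[x-x',y-x]\ge0$. Fix $w\in Ax$ and $\lambda\ge0$. If $x'\ne x$, then $[x-x',\cdot\,]$ is linear, so

$$
[x-x',w+\lambda(y-x)-w']\ge0.
$$

This is also true for $x'=x$. By (2.2), $Ax$ contains $w+\lambda(y-x)$ for all $\lambda\ge0$. Since $y\ne x$, it is unbounded. $\square$

**Theorem 3.2.** *Let $Y$ be $c_0$ or an infinite-dimensional space $L^1(\mu)$ with $\mu$ $\sigma$-finite, and let $Z$ be a separable infinite-dimensional Banach space. In $E=Y\oplus_1Z$ there is a single-valued $m$-accretive mapping $A$ with*

$$
D(A)=Y\times\{0\},\qquad A0=0.
$$

*In particular, each of $\ell^1$ and $L^1[0,1]$, with its usual norm, carries a single-valued $m$-accretive mapping whose domain is a proper closed linear subspace.*

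*Proof.* If $Y=L^1(\mu)$, partition the measure space into countably infinitely many sets of finite positive measure and normalize the measure on each. This identifies $Y$ isometrically with a space in Case L.

Take $h:Z\to Q$ from Lemma 2.3. Since $h$ is a bijection, the sets

$$
D_z=\{x\in Y:\gamma(x)=h(z)\},\qquad z\in Z,
$$

are pairwise disjoint and cover $Y$. Since $h$ is continuous, each set $O_\tau=\{z:\tau\text{ is active at }h(z)\}$ is open. Choose numbers $\varepsilon_\tau>0$ with sum $1/2$, and put

$$
\kappa_\tau(z)=\varepsilon_\tau\min\{1,\operatorname{dist}(z,Z\setminus O_\tau)\},
$$

where the distance to the empty set is infinite. Then $\kappa_\tau(z)>0$ exactly when $z\in O_\tau$, and

$$
\sum_\tau\kappa_\tau(z)\le\tfrac12,\qquad\sum_\tau|\kappa_\tau(z)-\kappa_\tau(z')|\le\tfrac12\|z-z'\|. \tag{3.4}
$$

By Lemma 2.6, we may define

$$
B_zx=\sum_{\tau:\,z\in O_\tau}\kappa_\tau(z)T_\tau x,\qquad A(x,0)=(B_zx,z),\qquad x\in D_z. \tag{3.5}
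$$

Thus $A$ has exactly one value at each point of $Y\times\{0\}$.

We show that $A$ is accretive. Let $x\in D_z$ and $x'\in D_{z'}$ be distinct, and put $m_\tau=\min\{\kappa_\tau(z),\kappa_\tau(z')\}$. If $m_\tau>0$, both points belong to $P_\tau$. Since the mappings $T_\tau$ take values in the unit ball, (3.4) gives

$$
B_zx-B_{z'}x'=\sum_{m_\tau>0}m_\tau(T_\tau x-T_\tau x')+\rho,\qquad\|\rho\|\le\tfrac12\|z-z'\|. \tag{3.6}
$$

By Lemma 2.5(ii), $[x-x',B_zx-B_{z'}x']\ge-\frac12\|z-z'\|$. Computing the bracket of the sum norm from (2.1), we obtain

$$
\begin{aligned}
\big[(x-x',0),A(x,0)-A(x',0)\big]&=[x-x',B_zx-B_{z'}x']+\|z-z'\|\\
&\ge\tfrac12\|z-z'\|\ge0.
\end{aligned} \tag{3.7}
$$

Next, let $t>0$ and $(y,v)\in E$, and put $z=v/t$. Apply Lemma 2.5(iii) with $c=h(z)$ and the weights $t\kappa_\tau(z)$. By Lemma 2.6, the resulting point $x$ lies in $D_z$. Therefore

$$
(x,0)+tA(x,0)=(x+tB_zx,tz)=(y,v),
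$$

and $A$ is $m$-accretive. Subtracting the constant $A0$ preserves these properties and gives $A0=0$.

Finally, $\ell^1$ is isometric to $\ell^1\oplus_1\ell^1$, and $L^1[0,1]=L^1[0,\frac12]\oplus_1L^1[\frac12,1]$. $\square$

**Theorem 3.3.** *There is an equivalent strictly convex norm on $c_0$ for which some single-valued $m$-accretive mapping has a proper closed linear subspace as its domain.*

*Proof.* Take $Y=Z=c_0$ and the mapping $A$ from (3.5). On $Y\times Z$, which is isomorphic to $c_0$, put

$$
\|(x,z)\|_*=\|x\|+\|z\|+H(x,z),\qquad H(x,z)=\Big(\sum_n16^{-n}(x_n^2+z_n^2)\Big)^{1/2}.
$$

This norm is equivalent to the sum norm. It is strictly convex, because equality in its triangle inequality forces equality for the inner product norm $H$.

Let $x\in D_z$ and $x'\in D_{z'}$ be distinct, and put $w=B_zx-B_{z'}x'$. By (3.4), (3.6), and Lemma 2.5(iv),

$$
|w_n|\le2^n\|x-x'\|+\tfrac12\|z-z'\|.
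$$

Consequently,

$$
H(w,0)\le\sum_n4^{-n}|w_n|\le\|x-x'\|+\tfrac16\|z-z'\|.
$$

The derivative of $H$ at $(x-x',0)$ in the direction $(w,z-z')$ is at least $-H(w,0)$. Adding this to (3.7), we find that the bracket of the new norm satisfies

$$
\big[(x-x',0),A(x,0)-A(x',0)\big]_*\ge-\|x-x'\|\ge-\|(x-x',0)\|_*. \tag{3.8}
$$

Hence $A+I$ is accretive for the new norm. It is $m$-accretive because

$$
I+t(A+I)=(1+t)\Big(I+\frac{t}{1+t}A\Big)
$$

is onto for every $t>0$. Its domain is $Y\times\{0\}$. $\square$

Theorems 3.1 and 3.2 have the following consequences.

**Corollary 3.4.** *Let $E$ be isomorphic to a separable Banach lattice; for example, let $E$ have an unconditional basis. The following are equivalent.*

(i) *$E$ is reflexive.*

(ii) *For every equivalent norm, each single-valued $m$-accretive mapping with closed domain is everywhere defined.*

(iii) *For no equivalent norm is a proper closed linear subspace the domain of a single-valued $m$-accretive mapping.*

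*Proof.* Theorem 3.1 shows that (i) implies (ii), which clearly implies (iii). If $E$ is not reflexive, Lemma 2.4 gives $E\cong Y\oplus W$ with $Y=\ell^1$ or $Y=c_0$. Since $Y\cong Y\oplus Y$, we have $E\cong Y\oplus_1Z$, where $Z=Y\oplus W$ is separable and infinite dimensional. By Theorem 3.2, (iii) fails. $\square$

We do not know whether (ii) implies reflexivity for arbitrary Banach spaces.

A mapping $T:E\to E$ is *firmly nonexpansive* in the sense of Bruck [15] if

$$
\|Tx-Ty\|\le\|s(x-y)+(1-s)(Tx-Ty)\|,\qquad x,y\in E,\ s>0.
$$

**Corollary 3.5.** *If $E$ is reflexive or smooth, every injective firmly nonexpansive mapping $T:E\to E$ with closed range is onto. In $\ell^1$ and in $L^1[0,1]$, there is a firmly nonexpansive bijection of the whole space onto a proper closed linear subspace.*

*Proof.* By (2.1), $T$ is firmly nonexpansive exactly when $A=T^{-1}-I$ is accretive. In that case $A$ is $m$-accretive, since for an accretive operator the surjectivity of $I+tA$ for one $t>0$ implies it for all $t>0$ (see [16, Chapter 3]). Moreover, $D(A)=T(E)$, and $A$ is single valued exactly when $T$ is injective. The assertions follow from Theorems 3.1 and 3.2. $\square$
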